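\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\bm{#1}}

\begin{document}

\begin{frontmatter}

\title{Limits of Nested Poles and Tangential Directions in the Rational Approximation of $\sqrt z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vermeiren (2026) places the lightning method and the AAA algorithm in one framework, in which numerator and denominator form a vector-valued rational function whose poles and tangential directions are appended one at a time. We study how well such a nested sequence can approximate $\sqrt z$ on $[0,1]$. Its efficiency is the largest $c$ for which the best error after $N$ poles is at most $\exp(-(1+o(1))\pi\sqrt{cN})$; unconstrained best approximation has $c=2$. We prove that there is an absolute constant $\vartheta_0>0$, which we do not compute, such that for poles on a ray of angle $\vartheta\in[0,\vartheta_0]$ the largest efficiency over all directions is exactly $2-\vartheta/\pi$. The interpolatory directions of AAA attain this value. A restriction on the angle is necessary: for $\vartheta\ge0.785\pi$ it is better to prescribe poles and zeros, and on the negative axis this gives efficiencies approaching at least $1+\frac12\log3$, instead of $1$. For arbitrary complex poles and directions, $c=2$ requires that all but $o(N)$ of the first $N$ poles lie in any given sector around the positive axis. With coordinate directions, the efficiency stays below $2$ by a fixed amount.
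\end{abstract}

\end{frontmatter}

\section{Introduction}
The function $\sqrt z$ on $[0,1]$ is the standard model for rational approximation near a branch point. Newman~\cite{Newman} discovered that it can be approximated at a root-exponential rate, and Stahl~\cite{Stahl} showed that the best error in degree $N$ is asymptotic to $8\exp(-\pi\sqrt{2N})$. Two practical methods come close to this rate. The lightning method~\cite{GT} fixes the poles in advance. With tapered poles~\cite{TNW} and a polynomial term it attains Stahl's rate, as found by Herremans, Huybrechs and Trefethen~\cite{HHT}; see Xiang et al.~\cite{Xiang} for a proof. The AAA algorithm~\cite{AAA} selects interpolation points greedily and shows the same rate in experiments~\cite{Huybrechs,Vermeiren}. Recent studies of AAA approximants and of their interpolation points include~\cite{DY,Factor2}.

Vermeiren~\cite{Vermeiren} observed that the two methods are members of a much larger family. He writes $r=n/d$ and takes $[n,d]^T$ from a space of vector-valued rational functions in which every pole $\zeta_j$ carries a tangential direction $\vec d_j$. The direction $\vec e_1$ prescribes a pole of $r$, as in the lightning method. The direction $\vec e_2$ prescribes a zero, and $[f(\zeta_j),1]^T$ prescribes interpolation, as in AAA. Spaces with the coordinate directions $\vec e_1,\vec e_2$ go back to Delvaux and Van Barel~\cite{DVB}. The updating and Arnoldi algorithms of~\cite{Vermeiren} append one pair $(\zeta_j,\vec d_j)$ at a time, so that a single run produces a nested sequence of spaces.

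This raises the question of how much can be gained from the freedom to choose the directions. For one fixed degree the question is empty, because any finite poles can be given directions for which the space contains the best approximant. For a nested sequence, each direction has to serve all later degrees. Nested poles and interpolation points have a long history in the scalar setting, for example the generalized Leja points of Bagby~\cite{Bagby} and the equidistributed shifts of Druskin, Knizhnerman and Zaslavsky~\cite{DKZ}. We know of no published lower bound that allows arbitrary directions. In that generality the approximants do not form a linear space, and neither their poles nor their interpolation points are known beforehand.

We measure a nested sequence by its efficiency $c$, the constant in the rate $\exp(-\pi\sqrt{cN})$ of its best approximants. Our main result is the bound
\begin{equation}\label{eq:intro}
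 c\;\le\;2-\frac1\pi\,\liminf_{N\to\infty}\frac1N\sum_{j\le N,\ |\arg\zeta_j|\le\vartheta_0}|\arg\zeta_j| ,
\end{equation}
which holds for all poles and all directions, with an absolute constant $\vartheta_0>0$. For poles on a ray of angle $\vartheta\le\vartheta_0$ it is sharp, and the directions of AAA attain it. A second bound limits the proportion of poles outside a sector and the proportion of coordinate directions. It shows that the two methods, although they have the same rate when every degree is treated separately, differ in nested form: interpolatory directions can have $c=2$, whereas no mixture of prescribed poles and zeros can. Finally, we construct an example showing that the directions of AAA cease to be optimal when the ray is close to the branch cut. Since the sequence may depend on $\sqrt z$ in any way, the bounds cover every adaptive rule that keeps its earlier poles and directions, and every choice of nodes and normalization.

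Our starting point is Newman's product representation of the error and his integral estimate~\cite{Newman}. We combine it with a count of the zeros of the difference of two approximants, an idea familiar from nested quadrature rules~\cite{Kronrod}. The additional step is a local version of this count, which tracks the angles of the zeros without losing a constant factor.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:interp} solves it for interpolatory directions. Section~\ref{sec:lower} proves~\eqref{eq:intro} and the second bound. Section~\ref{sec:pz} contains the example, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}\label{sec:problem}
We use the spaces of~\cite{Vermeiren} with two components, including poles at infinity in the first component.

\begin{definition}
A \emph{configuration} is an infinite sequence of poles $\zeta_j\in\C\cup\{\infty\}$ and directions $\vec d_j\in\C^2\setminus\{\vec0\}$, in which the finite poles are pairwise distinct and the infinite ones have direction $\vec e_1$. A finite pole contributes the function $\vec d_j/(z-\zeta_j)$, and the $l$th infinite pole contributes $z^l\vec e_1$. Let $\mathcal R_{N+2}$ be the span of $\vec e_1$, $\vec e_2$ and the first $N$ of these functions, and put
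\[
 \mathcal A_N=\{n/d:\ [n,d]^T\in\mathcal R_{N+2},\ d\not\equiv0\},\qquad
 E_N=\inf_{r\in\mathcal A_N}\ \sup_{0\le z\le1}|\sqrt z-r(z)|.
\]
The \emph{efficiency} of the configuration is
\[
 c=\liminf_{N\to\infty}\frac{(\log E_N)^2}{\pi^2N}.
\]
\end{definition}
The errors $E_N\le1/2$ are nonincreasing. We take $\arg\zeta\in(-\pi,\pi]$, use the corresponding square root, and set $\arg0=\arg\infty=\pi$.

\begin{example}
We call $\vec d_j$ a \emph{coordinate direction} if it is a multiple of $\vec e_1$ or $\vec e_2$, and \emph{interpolatory} if it is a multiple of $[\sqrt{\zeta_j},1]^T$. A nested lightning method has $\arg\zeta_j=\pi$ and the coordinate directions $\vec d_j=\vec e_1$. AAA has its poles in $[0,1]$ and uses interpolatory directions.
\end{example}

\begin{problem}\label{problem}
Given the region in which the poles must lie, find the largest efficiency and the directions that attain it.
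\end{problem}

The next lemma contains all that we need to know about the spaces. The degree of $p/q$ in lowest terms is $\max(\deg p,\deg q)$, and zeros are counted with multiplicity.

\begin{lemma}\label{lem:spaces}
Let $\nu$ of the poles $\zeta_1,\dots,\zeta_N$ be infinite.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal A_N$ consists of the quotients $\hat p/\hat q$ of polynomials with $\deg\hat p\le N$, $\deg\hat q\le N-\nu$ and $\hat q\not\equiv0$, such that $[\hat p(\zeta_j),\hat q(\zeta_j)]^T\in\C\vec d_j$ for all finite $\zeta_j$ with $j\le N$.
\item If $r=p/q\in\mathcal A_N$ is in lowest terms, then $[p(\zeta_j),q(\zeta_j)]^T\in\C\vec d_j$ for all but at most $N-\deg r$ of these $j$.
\item Let $p_1/q_1\in\mathcal A_N$ and $p_2/q_2\in\mathcal A_M$ be different and in lowest terms, with $M\ge N$. If $p_1q_2-p_2q_1$ has $k$ zeros in a set $\Omega\subset\C$, then at most $N+M-k$ of the poles $\zeta_1,\dots,\zeta_N$ lie outside $\Omega$.
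\end{enumerate}
\end{lemma}
\begin{proof}
For (i), multiply $[n,d]^T$ by the product of the factors $z-\zeta_j$; partial fractions give the converse. An exception in (ii) is a zero of the greatest common divisor of $\hat p$ and $\hat q$, whose degree is at most $N-\deg r$. For (iii), the polynomial $\hat p_1\hat q_2-\hat p_2\hat q_1$ is a nonzero multiple of $p_1q_2-p_2q_1$. It has degree at most $N+M-\nu$ and vanishes at every finite $\zeta_j$ with $j\le N$.
\end{proof}

\begin{remark}
Let $p/q$ be the best approximant of degree $N$. For any distinct finite $\zeta_1,\dots,\zeta_N$, the directions $[p(\zeta_j),q(\zeta_j)]^T$ give $p/q\in\mathcal A_N$. The dependence of Problem~\ref{problem} on the location of the poles is therefore entirely due to nesting.
\end{remark}

\section{Interpolatory directions}\label{sec:interp}
We work with the variables
\[
 s=\sqrt z=e^{-w},\qquad w=x+iy,
\]
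so that $|\arg z|=2|y|$ for $|y|\le\pi/2$. We call $x$ the abscissa of the point. The kernel
\[
 K(w)=\log\left|\coth\frac w2\right|=\frac12\log\frac{\cosh x+\cos y}{\cosh x-\cos y}
\]
has the sign of $\cos y$. It satisfies $|K(w)|\le\min(K(x),|K(iy)|)$ and
\begin{equation}\label{eq:kernel}
 |\nabla K(w)|=(\sinh^2x+\sin^2y)^{-1/2},\qquad
 \int_\R K(x+iy)\,dx=\pi\left(\frac\pi2-|y|\right)\quad(|y|\le\pi).
\end{equation}
The integral follows from the expansion $K(w)=2\sum_{l\text{ odd}}e^{-l|x|}\cos(ly)/l$.

Let $r=p/q$ be in lowest terms, with $\deg r\le N$ and $|r(z)-\sqrt z|\le e^{-L}$ on $[0,1]$, where $L\ge3$. Following Newman, put
\[
 P(s)=p(s^2)-sq(s^2),\qquad B=\frac{r-s}{r+s}=\frac{P(s)}{P(-s)},\qquad u=-\log|B|.
\]
Write the nonzero roots of $P$ as $e^{-w_i}$, with $w_i=x_i+iy_i$ and $|y_i|\le\pi$. Their number $n$ is at most $2\deg r+1$, and $u(w)=\sum_iK(w-w_i)$. Define
\[
 \ell(x)=\begin{cases}L-x,&0\le x\le L,\\0,&\text{otherwise},\end{cases}\qquad
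 u^+(x)=\sum_i\max(K(x-w_i),0),\qquad \tau_i=\min\left(|y_i|,\frac\pi2\right).
\]
For $0\le x\le L$ we have $|r+s|\ge2s-e^{-L}\ge s$, and hence $u(x)\ge\ell(x)$. Thus $u^+\ge\ell$ on $\R$, and the \emph{loss measure}
\[
 \mu=(u^+-\ell)\,dx+\pi\sum_i\tau_i\,\delta_{x_i}
\]
is nonnegative. Its first part records accuracy that was not asked for, and its second part records roots off the positive axis. By~\eqref{eq:kernel},
\begin{equation}\label{eq:budget}
 \mu(\R)=\frac{\pi^2n-L^2}{2},\qquad\text{so}\qquad
 \mu(\R)+\pi^2(N-\deg r)\le\pi^2N-\frac{L^2}2+\frac{\pi^2}2 .
\end{equation}
In particular $c\le2$ for every configuration.

\begin{theorem}\label{thm:interp}
Let $0\le\vartheta\le\pi$. Among the configurations with finite nonzero poles on the ray $\arg z=\vartheta$ and with interpolatory directions, the largest efficiency is $2-\vartheta/\pi$. It is attained with $|\zeta_j|<1$ for all $j$.
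\end{theorem}
\begin{proof}
Let $r\in\mathcal A_N$. By Lemma~\ref{lem:spaces}(ii), at least $\deg r$ of the points $\sqrt{\zeta_j}$ are roots of $P$, each with $\tau_i=\vartheta/2$. The left-hand side of the inequality in~\eqref{eq:budget} is therefore at least $N\pi\vartheta/2$, which gives $c\le2-\vartheta/\pi$.

For the converse, put $\beta=\pi^2-\pi\vartheta/2$ and $t_{m,k}=m+\{k\sqrt2\}$, where $\{\cdot\}$ is the fractional part. For an integer $L\ge3$, let $T_L$ consist of the points $t_{m,k}$ with $0\le m<L$ and $1\le k\le n_m$, where
\[
 n_0=\lceil L^{3/2}\rceil,\qquad n_m=\lceil(L-m)/\beta\rceil\quad(m\ge1).
\]
These sets increase with $L$ and have $N_L\sim L^2/(2\beta)$ elements. List the poles $e^{-2t+i\vartheta}$ in the order in which the points $t$ appear. Define $p$ and $q$ by
\[
 p(s^2)-sq(s^2)=(e^{-L}-s)\prod_{t\in T_L}(e^{-t+i\vartheta/2}-s)(e^{-t}-s).
\]
Both have degree at most $N_L$, so $r=p/q\in\mathcal A_{N_L}$ by Lemma~\ref{lem:spaces}(i).

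For real $x$ we have $u(x)\ge\sum_{t\in T_L}\kappa(x-t)$, where $\kappa(x)=K(x)+K(x+i\vartheta/2)\ge0$ has integral $\beta$. Take a continuous function $0\le\kappa_0\le\kappa$, supported in some $[-a,a]$, with integral at least $(1-\eps)\beta$. By equidistribution of $\{k\sqrt2\}$,
\[
 \sum_{k\le n_m}\kappa_0(x-t_{m,k})=n_m\int_m^{m+1}\kappa_0(x-t)\,dt+o(L)
\]
uniformly in $x$ and $m\ge1$. Hence $u(x)\ge(1-\eps)(L-x)-o(L)$ for $a+1\le x\le L$. For $0\le x\le a+1$ we have $u(x)\ge n_0K(a+1)\ge L$ when $L$ is large. Since $\eps$ is arbitrary, there are numbers $0\le b_L=o(L)$ with $u(x)\ge L-x-b_L$ on $[0,L]$.

Now $r-s=2sB/(1-B)$. For $x\le L-b_L-1$ this is at most $4e^{-L+b_L}$ in modulus. For larger $x$ we use $|B|\le|s-e^{-L}|/(s+e^{-L})$, which gives
\[
 |r-s|\le\frac{s(s+e^{-L})}{\min(s,e^{-L})}\le2e^{-L+2b_L+2}.
\]
Thus $E_{N_L}\le e^{-L+o(L)}$. As $N_{L+1}/N_L\to1$, we obtain $c\ge2\beta/\pi^2=2-\vartheta/\pi$.
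\end{proof}

\section{Arbitrary directions}\label{sec:lower}
For general directions, the points $\sqrt{\zeta_j}$ need not be roots of $P$. They are, however, zeros of the difference of an approximant and a later, more accurate one. We show that near the positive axis these zeros cost as much in~\eqref{eq:budget} as roots of $P$ would. In this section $C$ denotes absolute constants that may change from line to line.

\subsection{Local behavior of one approximant}
We keep the notation of Section~\ref{sec:interp} and call $I_k=[k,k+1)$, $k\in\mathbb Z$, a cell. A root with $x_i\in I_k$ either has $|y_i|\ge\pi/4$ or contributes at least $K(1+i\pi/4)$ to $u^+$ throughout $I_k$. Therefore
\begin{equation}\label{eq:cell}
 \#\{i:x_i\in I_k\}\le C\,(\ell(k)+\mu(I_k)).
\end{equation}
Let $U(w)=\sum_iK(w-x_i)$ be the function obtained from $u$ by moving all roots to the positive axis. The following lemma determines $u$ near any place where the loss is small.

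\begin{lemma}\label{lem:local}
Let $m\ge\log L$ be an integer and $0<\eps\le1$. Suppose that $\Lambda\ge\ell(m)$ and
\[
 1+\int_\R e^{-|t-m|}\,d\mu(t)\le\eps\Lambda .
\]
Then $\sum_ie^{-|x_i-m|}\le C\Lambda$. Moreover, the estimate
\begin{equation}\label{eq:local}
 \left|u(x+iy)-\left(1-\frac{2|y|}\pi\right)\ell(m)\right|\le C\sqrt\eps\,\Lambda
\end{equation}
holds
\begin{enumerate}[label=(\roman*)]
\item on the segment $x=\xi$, $|y|\le\frac1{10}$, for at least three quarters (in measure) of all $\xi\in I_m$, and these $\xi$ also satisfy $U(\xi)\le C\Lambda$;
\item on the two segments $m\le x\le m+2$, $y=\pm\eta$, for at least three quarters of all $\eta\in[\frac1{20},\frac1{10}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:cell} and $\ell(k)\le\ell(m)+|k-m|$. By the Cauchy--Schwarz inequality it implies
\begin{equation}\label{eq:cs}
 \sum_i\sqrt{\tau_i}\,e^{-|x_i-m|}\le C\sqrt\eps\,\Lambda .
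\end{equation}

We first compare $u$ with $U$. Put $D_i(w)=K(w-w_i)-K(w-x_i)$ and $t=x-x_i$. We have $|D_i|\le2K(t)$, and~\eqref{eq:kernel} gives $|D_i|\le2\tau_i/\sinh|t|$. Hence
\begin{equation}\label{eq:Di}
 |D_i(x+iy)|\le2\sqrt{\tau_i}\,\sqrt{K(t)/\sinh|t|}.
\end{equation}
The last factor is locally integrable and is $O(e^{-|t|})$ at infinity. This proves the first of the bounds
\begin{align*}
 \int_{I_m}\sup_y|D_i(x+iy)|\,dx&\le C\sqrt{\tau_i}\,e^{-|x_i-m|},\\
 \int_{\frac1{20}\le|y|\le\frac1{10}}\ \sup_{m\le x\le m+2}|D_i(x+iy)|\,dy&\le C\sqrt{\tau_i}\,e^{-|x_i-m|}.
\end{align*}
The second follows from the gradient in~\eqref{eq:kernel} if $|x_i-m|\ge3$ or $|y_i|\le1/40$. Otherwise its right-hand side is bounded below, and it follows from the integrability of $|K(iy)|$. By~\eqref{eq:cs} and Chebyshev's inequality, $|u-U|\le C\sqrt\eps\Lambda$ on the segments in (i) and (ii), except for one eighth of the values of $\xi$ and of $\eta$.

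It remains to estimate $U$. On the real axis, $U=\ell+g$ with $0\le g\le u^+-\ell+\sum_i|D_i|$. By~\eqref{eq:cs} and~\eqref{eq:Di},
\begin{equation}\label{eq:g}
 \int_\R e^{-2|t-m|}g(t)\,dt\le C\sqrt\eps\,\Lambda .
\end{equation}
The function $U$ is even in $y$, harmonic for $0<y<\pi/2$, and vanishes for $y=\pi/2$ and as $|x|\to\infty$. Its boundary singularities are logarithmic. It is therefore the Poisson integral
\[
 U(\cdot+iy)=H_y*\ell+H_y*g,\qquad H_y(t)=\frac1\pi\,\frac{\sin2y}{\cosh2t-\cos2y}.
\]
The kernel $H_y$ is even, decreases in $|t|$ and has integral $1-2y/\pi$. For $0<y\le1/10$ it is at most $Ce^{-2|t|}$ if $|t|\ge1$ or $y\ge1/20$. Since $\ell$ is $1$-Lipschitz on $[0,\infty)$ and $m\ge\log L$, we get $H_y*\ell=(1-2y/\pi)\ell(m)+O(1)$ on $[m,m+2]$. On the horizontal segments, \eqref{eq:g} bounds $H_y*g$ directly. On the vertical segments it bounds the contribution of $g$ from outside $[m-1,m+2]$. The remaining contribution, and also $g(\xi)$ for almost every $\xi$, is at most the Hardy--Littlewood maximal function of $g\mathbf 1_{[m-1,m+2]}$ at $\xi$. By the weak type inequality and~\eqref{eq:g}, this is at most $C\sqrt\eps\Lambda$ outside a set of measure $1/8$.
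\end{proof}

\subsection{Comparison of two approximants}
Consider a configuration with $c>1$. Fix $1<\gamma<c$ and $0<\delta\le1$, and put $\eps=\eps_0\delta^2$, where $\eps_0\le1/2$ is a small absolute constant chosen in Lemma~\ref{lem:segments}. For large $N$, set
\[
 N_1=N,\qquad N_2=\lceil(1+\delta)^2N\rceil,\qquad L_1=\pi\sqrt{\gamma N},\qquad L_2=(1+\delta)L_1 .
\]
For $a=1,2$ choose $r_a\in\mathcal A_{N_a}$ with error at most $e^{-L_a}$. The associated objects are denoted by $P_a,B_a,u_a,\ell_a,\mu_a$, and so on.

A cell $I_k$ is \emph{heavy} for $r_a$ if $\mu_a(I_k)>\eps\ell_a(k)$. Let $\sigma_a$ be the part of $\mu_a$ that consists of its restriction to the heavy cells, together with the atoms of all other roots with $|y_i|\ge\pi/2$. Put
\[
 X_a=\sigma_a(\R)+\pi^2(N_a-\deg r_a),\qquad \sigma=\sigma_1+\sigma_2,\qquad
 \Xi=\frac{X_1+X_2}\eps+N^{2/3}.
\]
The quantity $X_a$ is the share of the loss that we set aside to pay for exceptional poles. By~\eqref{eq:budget},
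\begin{equation}\label{eq:budget2}
 (\mu_a-\sigma_a)(\R)+X_a\le\frac{\pi^2}2(2-\gamma)N_a+C .
\end{equation}
We call an integer $m$ \emph{good} if
\[
 \log L_2\le m\le L_2-\frac1\eps\qquad\text{and}\qquad\int_\R e^{-|t-m|}\,d\sigma(t)\le\eps\,\ell_2(m),
\]
and \emph{bad} otherwise.

\begin{lemma}\label{lem:segments}
If $\eps_0$ is small enough, then for every good $m$ there are $\xi_m\in I_m$ and $\eta_m\in[\frac1{20},\frac1{10}]$ with the following properties. On the corresponding three segments of Lemma~\ref{lem:local}, the functions $B_1$ and $B_2$ are finite and nonzero, and
\begin{equation}\label{eq:dominate}
 |B_2|\le\tfrac12\min(1,|B_1|).
\end{equation}
For both approximants, $U_a(\xi_m)\le C\ell_2(m)$ and $\sum_ie^{-|x_i-m|}\le C\ell_2(m)$.
\end{lemma}
\begin{proof}
Put $\Lambda=\ell_2(m)\ge1/\eps$. Since $\mu_a(I_k)\le\eps\ell_a(k)+\sigma(I_k)$ for all $k$, Lemma~\ref{lem:local} applies to both approximants with $C\eps$ in place of $\eps$. Choose $\xi_m$ and $\eta_m$ that serve for both. We have $\ell_2-\ell_1\ge\delta\ell_2/2$, so~\eqref{eq:local} gives
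\[
 \min(u_2,\,u_2-u_1)\ge(0.45-C\sqrt{\eps_0})\,\delta\Lambda\ge\frac1{4\eps_0}\ge\log2
\]
on the segments, when $\eps_0$ is small.
\end{proof}

Whenever $m$ and $m+1$ are both good, we form the rectangle
\[
 Q_m=[\xi_m,\xi_{m+1}]\times[-\eta_m,\eta_m]
\]
in the $w$-plane. Its base $[\xi_m,\xi_{m+1}]$ lies in $[0,L_2]$, and~\eqref{eq:dominate} holds on its boundary. An abscissa is \emph{covered} if it lies in one of the bases. Consider the polynomials
\[
 A(s)=P_1(s)P_2(-s),\qquad G(s)=A(s)-A(-s)=2s\,(p_1q_2-p_2q_1)(s^2).
\]
They satisfy $G/A=1-B_2/B_1$. A zero of $P_2(-s)$ in a rectangle comes from a root of $P_2$ with $|y_i|>\pi/2$, which contributes $\pi^2/2$ to $X_2$. Hence
\begin{equation}\label{eq:poles}
 P_2(-s)\text{ has at most }2X_2/\pi^2\text{ zeros in all rectangles together.}
\end{equation}

The next lemma transfers angles from the zeros of $G$ to the loss of $r_1$. It is essential that the right-hand side has the same coefficients as the loss measure.

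\begin{lemma}\label{lem:green}
The functions $G$ and $A$ have equally many zeros in $Q_m$, none on its boundary, and
\begin{equation}\label{eq:green}
 \pi\sum_{\substack{w\in Q_m\\G=0}}|y|\ \le\ \pi\sum_{\substack{w\in Q_m\\A=0}}|y|+\int_{\xi_m}^{\xi_{m+1}}(u_1^+-\ell_1)\,dx+C .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is Rouch\'e's theorem. Let $v=\log|G/A|$. Green's formula for the functions $v$ and $|y|$ gives
\[
 2\pi\sum_{G=0}|y|-2\pi\sum_{A=0}|y|-2\int_{\xi_m}^{\xi_{m+1}}v\,dx
 =\oint_{\partial Q_m}\left(|y|\,\partial_nv-v\,\partial_n|y|\right)|dw| .
\]
On the boundary $|B_2/B_1|\le1/2$, so $v$ and its conjugate $\arg(1-B_2/B_1)$ are single-valued and bounded there. The normal derivative of $v$ is the tangential derivative of the conjugate. An integration by parts thus shows that the right-hand side is bounded by a constant. On the base, $\log|B_2/B_1|=u_1-u_2\le u_1^+-\ell_2\le u_1^+-\ell_1$. The last expression is nonnegative, so $v\le\log2+u_1^+-\ell_1$.
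\end{proof}

The uncovered set is small when $\Xi$ is small. This alone does not suffice, because a configuration might place most of its poles there. The following lemma rules this out.

\begin{lemma}\label{lem:uncovered}
Let $N$ be large. If there is no good integer, then $N\le C\Xi$. Otherwise $G\not\equiv0$, and both $A$ and $G$ have at most $C\Xi$ nonzero roots with uncovered abscissa.
\end{lemma}
\begin{proof}
Let $S_b$ be the set of integers within distance $b$ of a bad integer. Summing the inequality that fails for bad $m$, we find that the sum of $\ell_2(m)$ over all bad $m$ is at most $C\sigma(\R)/\eps+O(L_2\log L_2)$. Since $\ell_2$ is $1$-Lipschitz on $[0,\infty)$ and $0$ is bad, it follows that
\begin{equation}\label{eq:bad}
 \sum_{k\in S_3}\ell_2(k)\le C\Xi .
\end{equation}
If all integers are bad, this says $L_2^2\le C\Xi$, and so $N\le C\Xi$. An uncovered abscissa lies in a cell $I_k$ with $k\in S_1$. By~\eqref{eq:cell}, $A$ has at most $C(\ell_2(k)+\sigma(I_k))$ roots with abscissa in $I_k$. Hence it has at most $C\Xi$ roots over all cells with $k\in S_3$.

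For a polynomial $T\not\equiv0$, let $J_T(x)$ be the mean of $\log|T|$ over the circle $|s|=e^{-x}$. By Jensen's formula, $J_T$ is piecewise linear and $J_T''$ counts the abscissas of the nonzero roots. Estimating the linear factors one by one gives
\begin{equation}\label{eq:jensen}
 -U_1(x)-U_2(x)\le\log|A(\pm s)|-J_A(x)\le\sum e^{-|x-x_i|},
\end{equation}
where the sum runs over the roots of $P_1$ and $P_2$.

Let $m$ be good and $\Lambda=\ell_2(m)$. At $w=\xi_m$ we have $|G|\ge|A|/2>0$, so $G\not\equiv0$. Put $F=J_G-J_A$. We claim that
\begin{equation}\label{eq:F}
 \int_{I_m}|F|\,dx\le C\ell_2(m).
\end{equation}
Let $\lambda$ be a supporting line of $J_A$ at $m$. By Lemma~\ref{lem:segments}, $0\le J_A-\lambda\le C\Lambda$ on $[m-1,m+2]$. The function $(\log|G|-\lambda)/\Lambda$ is subharmonic in the annulus $m-1<x<m+2$. By~\eqref{eq:jensen} and Lemma~\ref{lem:segments}, it is at most $C$ there and at least $-C$ at $w=\xi_m$. A sequence of subharmonic functions on a domain that is uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$~\cite[Theorem~4.1.9]{Hormander}. Consequently the $L^1$ norm of our function over $m\le x\le m+1$, $|y|\le\pi$, is bounded by an absolute constant. This proves~\eqref{eq:F}.

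Take a smooth $\psi\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$, and let $\chi(x)=\sum_{k\in S_2}\psi(x-k)$. Then $\chi=1$ on the uncovered set, and $\chi$ vanishes outside the cells with $k\in S_3$. Moreover, $\chi''$ vanishes outside the cells $I_k$ that have exactly one endpoint in $S_2$. For those cells $k$ is good and belongs to $S_3$. By~\eqref{eq:jensen}, $F$ is bounded above, so $F'(+\infty)\le0\le F'(-\infty)$. Two integrations by parts, followed by~\eqref{eq:bad} and~\eqref{eq:F}, give
\[
 \int\chi\,dJ_G'\le\int\chi\,dJ_A'+\int\chi''F\,dx\le C\Xi .\qedhere
\]
\end{proof}

\subsection{The bounds on the efficiency}
\begin{theorem}\label{thm:main}
There are absolute constants $\vartheta_0>0$ and $C$ such that every configuration has the following two properties.
\begin{enumerate}[label=(\alph*)]
\item Its efficiency $c$ satisfies
\[
 c\le2-\frac1\pi\,\liminf_{N\to\infty}\frac1N\sum_{j\le N,\ |\arg\zeta_j|\le\vartheta_0}|\arg\zeta_j| .
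\]
\item For $0<\vartheta\le\pi$, let $M_N$ be the number of $j\le N$ for which $|\arg\zeta_j|\ge\vartheta$ or $\vec d_j$ is a coordinate direction. Then
\[
 \limsup_{N\to\infty}\frac{M_N}N\le C\left((2-c)^{1/3}+\frac{2-c}\vartheta\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both statements are trivial for $c\le1$. Let $1<\gamma<c$ and $d=2-\gamma$. Call an index $j\le N$ \emph{active} if $\zeta_j$ is finite and is not an exception in Lemma~\ref{lem:spaces}(ii), either for $r_1$ or for $r_2$. Then $G(\sqrt{\zeta_j})=0$. At most $\Xi$ finite poles are not active.

(a) Take $\delta=1$, so that $\eps=\eps_0$ and $N_2=4N$, and let $\vartheta_0<1/10$. Call a rectangle \emph{light} if its base meets no cell that is heavy for $r_1$. If $Q_m$ is not light, then $\ell_1\le1+\sigma(I_m\cup I_{m+1})/\eps$ at $m$ and $m+1$. By~\eqref{eq:cell}, \eqref{eq:poles} and Lemma~\ref{lem:green}, the rectangles that are not light contain at most $C\Xi$ zeros of $G$ in total.

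A pole with $|\arg\zeta_j|\le\vartheta_0$ has $|y|<1/20$. If its abscissa is covered, it lies in a rectangle. By Lemma~\ref{lem:uncovered}, all but $C\Xi$ of these poles with $j\le N$ are therefore zeros of $G$ in light rectangles.

Sum~\eqref{eq:green} over the light rectangles. The roots of $P_1$ and the integrals contribute at most $(\mu_1-\sigma_1)(\R)$, since none of these terms belongs to $\sigma_1$. By~\eqref{eq:poles}, the zeros of $P_2(-s)$ contribute at most $X_2/(5\pi)$. Let $\Theta_N$ be the sum of angles in the statement. Using $|\arg\zeta_j|=2|y|$ and~\eqref{eq:budget2}, we obtain
\[
 \frac\pi2\,\Theta_N\le\frac{\pi^2}2\,dN-X_1+\frac{X_2}{5\pi}+C_1\vartheta_0(X_1+X_2)+o(N)
\]
with an absolute constant $C_1$. Fix $\vartheta_0$ so small that $C_1\vartheta_0\le1/20$. Then
\begin{equation}\label{eq:telescope}
 \frac\pi2\,\frac{\Theta_N}N\le\frac{\pi^2}2\,d+\frac12\left(\frac{X_2}{4N}-\frac{X_1}N\right)+o(1).
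\end{equation}
For every large $k$, choose one approximant in $\mathcal A_{4^k}$ with error at most $\exp(-\pi\sqrt{\gamma}\,2^k)$. Use it as $r_1$ for $N=4^k$ and as $r_2$ for $N=4^{k-1}$. It has the same value $X^{(k)}$ of $X_a$ in both roles, and $X^{(k)}/4^k$ is bounded by~\eqref{eq:budget2}. The bracket in~\eqref{eq:telescope} is thus the increment of a bounded sequence, and its lower limit is at most $0$. Hence $\liminf\Theta_N/N\le\pi d$. Now let $\gamma\to c$.

(b) Take $\delta=d^{1/3}$. By~\eqref{eq:budget2}, for large $N$,
\[
 \mu_1(\R)+X_1+X_2\le CdN,\qquad \Xi\le Cd^{1/3}N .
\]
If there is no good integer, then $M_N\le N\le C\Xi$ and we are done with this $N$. Otherwise let $\Omega$ be the image of the rectangles under $z=e^{-2w}$, a map that is injective on them. By~\eqref{eq:budget}, $P_1$ has at least $\gamma N$ nonzero roots. At most $C\mu_1(\R)$ of them have $|y_i|\ge1/20$, and at most $C\Xi$ have uncovered abscissa. By Lemma~\ref{lem:green}, $p_1q_2-p_2q_1$ therefore has at least $(\gamma-Cd^{1/3})N$ zeros in $\Omega$. Since $N_1+N_2\le(2+3\delta)N+1$, Lemma~\ref{lem:spaces}(iii) shows that at most $Cd^{1/3}N$ of the first $N$ poles lie outside $\Omega$.

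It remains to count active poles in $\Omega$. The sum of the right-hand side of~\eqref{eq:green} over all rectangles is at most $\mu_1(\R)+X_2+O(L_2)\le CdN$. Hence at most $CdN/\vartheta$ of these poles have $|\arg\zeta_j|\ge\vartheta$. At an active pole with a coordinate direction, $p_2$ or $q_2$ vanishes, that is, $P_2(-s)\pm P_2(s)=0$. By~\eqref{eq:dominate} and Rouch\'e's theorem, each of these two polynomials has as many zeros in the rectangles as $P_2(-s)$. By~\eqref{eq:poles} there are at most $CdN$ such poles. Adding the counts and letting $\gamma\to c$ proves (b).
\end{proof}

\begin{corollary}\label{cor}
Let $0\le\vartheta\le\vartheta_0$.
\begin{enumerate}[label=(\roman*)]
\item Among all configurations with $|\arg\zeta_j|=\vartheta$ for all $j$, the largest efficiency is exactly $2-\vartheta/\pi$. Interpolatory directions attain it.
\item Among all configurations with $|\arg\zeta_j|\ge\vartheta$ for all $j$, the supremum of the efficiency lies between $2-\vartheta/\pi$ and $2-\vartheta/\pi+C\vartheta^{4/3}$.
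\item If $c=2$, then for every $\alpha>0$ only $o(N)$ of the first $N$ poles have $|\arg\zeta_j|\ge\alpha$.
\item There is an absolute constant $c_0<2$ such that $c\le c_0$ for every configuration with coordinate directions.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{thm:interp} and~\ref{thm:main}(a), and parts (iii) and (iv) follow from Theorem~\ref{thm:main}(b). For the upper bound in (ii) we may assume $2-c\le\vartheta/\pi$. Theorem~\ref{thm:main}(b), applied with the angle $\vartheta_0$, shows that asymptotically a proportion at least $1-C\vartheta^{1/3}$ of the poles has $\vartheta\le|\arg\zeta_j|\le\vartheta_0$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\section{Prescribed poles and zeros}\label{sec:pz}
One might expect Corollary~\ref{cor}(i) to hold for all angles, as Theorem~\ref{thm:interp} does. We show that it does not. The construction rests on a simple observation. If poles and zeros alternate at equal distances on a logarithmic scale, then dividing the distance by three keeps every pole a pole and every zero a zero. A factor of degree $n$ built in this way satisfies $2n$ conditions of the configuration, twice its share. Other factors can then be left free and be rebuilt for each degree. The error analysis is a version of the contour argument for the trapezoidal rule~\cite{TW}.

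Fix $0<\vartheta\le\pi$ and $0<Y<\vartheta/2$. In this section, constants may depend on $\vartheta$ and $Y$. The rotation $Z=ze^{i(\pi-\vartheta)}$ maps the ray $\arg z=\vartheta$ to the negative axis. For an interval $[a,b]$ and an integer $n\ge b-a$, put $h=(b-a)/n$ and
\begin{equation}\label{eq:block}
 \Pi(Z)=\prod_{k=0}^{n-1}\frac{Z+e^{-2(a+kh+h/2)}}{Z+e^{-2(a+kh)}} .
\end{equation}

\begin{lemma}\label{lem:block}
For every $L\ge1$ there is a rational function $S$ of degree $O(L)$ such that, for $z=e^{-2x}>0$,
\[
 S(Z)\,\Pi(Z)=\frac{\sqrt{Z+e^{-2b}}}{\sqrt{Z+e^{-2a}}}\;e^{\rho(z)},\qquad
 |\rho(z)|\le Ce^{-L}+C(b-a)\,e^{-2\pi Y/h}\min(1,e^{x-a}).
\]
\end{lemma}
\begin{proof}
Let $\omega(t)=\operatorname{sign}\sin(2\pi(t-a)/h)$. Since the $t$-derivative of $\log(Z+e^{-2t})$ is $-2/(1+Ze^{2t})$,
\[
 \log\Pi(Z)=-\int_a^b\frac{1+\omega(t)}{1+Ze^{2t}}\,dt .
\]
The term $1$ gives the quotient of square roots. Split the Fourier series of $\omega$ into the two halves
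\[
 \omega_\pm(t)=\pm\frac2{\pi i}\sum_{l\ge1\text{ odd}}\frac1l\,e^{\pm2\pi il(t-a)/h}.
\]
For $|\operatorname{Im}t|\le Y$, the argument of $Ze^{2t}$ stays in a compact subset of $(-\pi,\pi)$, so $|1+Ze^{2t}|^{-1}\le C\min(1,e^{2(x-\operatorname{Re}t)})$. Term by term, we move the path for $\omega_\pm$ to the three segments joining $a$, $a\pm iY$, $b\pm iY$ and $b$. On the horizontal segments $|\omega_\pm|\le Ce^{-2\pi Y/h}$, which accounts for the second term in the bound for $\rho$.

On the vertical segments, the integral of $|\omega_\pm|$ is at most $Ch\le C$. The contribution of the two segments at $a$ is a function of $V=Ze^{2a}$ that is analytic on the Riemann sphere outside the arc $\{-e^{2iy}:|y|\le Y\}$. It is uniformly bounded on a fixed neighborhood of the closed ray $\arg V=\pi-\vartheta$, including $0$ and $\infty$. Map this ray to $[-1,1]$ by a M\"obius transformation. Truncating a Chebyshev series then approximates the exponential of the contribution, with relative error at most $e^{-L}$, by a rational function of degree $O(L)$. The same holds at $b$. The product of these two rational functions is $S$.
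\end{proof}

\begin{theorem}\label{thm:pz}
Let $0<\vartheta\le\pi$ and $\gamma<(1+\frac12\log3)\,\vartheta/\pi$. There is a configuration with finite poles on the ray $\arg z=\vartheta$ and with coordinate directions whose efficiency exceeds $\gamma$. In particular, for
\[
 \vartheta>\frac{4\pi}{4+\log3}=0.7845\ldots\pi
\]
there is such a configuration with efficiency greater than $2-\vartheta/\pi$.
\end{theorem}
\begin{proof}
Put $W=\int_0^13^t\,dt=2/\log3$ and fix $\alpha$ with $1/(1+W)<\alpha<1$. For a large integer $L$, we use the intervals $[m^2,(m+1)^2]$ with $m\ge0$ and $m^2\le L-\sqrt L$. Let
\[
 \nu_m=\frac{(2m+1)(L-m^2)}{2\pi Y},\qquad\text{so that}\qquad\sum_m\nu_m\sim T:=\frac{L^2}{4\pi Y}.
\]
Call $m$ \emph{prescribed} if $\{m\sqrt3\}<\alpha$. For prescribed $m$, let $n_m$ be the smallest number of the form
\[
 3^l\left\lceil(2m+1)\,3^{\{m\sqrt2\}}\right\rceil,\qquad l=0,1,2,\dots,
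\]
that is at least $\nu_m$. For the other $m$, let $n_m=\lceil\nu_m\rceil$. Denote by $\Pi_m$ the product~\eqref{eq:block} for the $m$th interval with $n=n_m$, and by $S_m$ the function from Lemma~\ref{lem:block}.

\emph{Step 1: the configuration.} When $L$ increases, a prescribed $n_m$ is multiplied by a power of $3$. The poles of $\Pi_m$ then remain poles and its zeros remain zeros. For the prescribed $m$, list these points in their order of appearance, as points of the $z$-plane. Give the poles the direction $\vec e_1$ and the zeros the direction $\vec e_2$. Up to stage $L$ we have listed $N_L=2\sum_{m\text{ prescribed}}n_m$ points.

\emph{Step 2: the error.} Let $S_*$ be a polynomial of degree $O(L)$ that approximates $\sqrt{Z+1}$ for $0\le z\le1$ with relative error at most $e^{-L}$, and put
\[
 r=e^{-i(\pi-\vartheta)/2}\,S_*\prod_mS_m\Pi_m .
\]
Let $b\ge L-\sqrt L$ be the right endpoint of the last interval. On the $m$th interval $2\pi Y/h\ge L-m^2\ge\sqrt L$. The square roots in Lemma~\ref{lem:block} telescope, and for $x\ge0$ we get
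\[
 r=e^{-i(\pi-\vartheta)/2}\sqrt{Z+e^{-2b}}\,\left(1+O\bigl(L\min(e^{-\sqrt L},e^{x-L})\bigr)\right).
\]
Since $|\sqrt{Z+e^{-2b}}-\sqrt Z|\le e^{-b}$, the error of $r$ on $[0,1]$ is $O(Le^{-L+\sqrt L})$.

\emph{Step 3: the degree.} For prescribed $m$,
\[
 \log_3\frac{n_m}{\nu_m}=\left\{m\sqrt2-\log_3\frac{L-m^2}{2\pi Y}+O\Bigl(\frac1{m+1}\Bigr)\right\}.
\]
As functions of $m/\sqrt L\in(0,1)$, both $\nu_m/L^{3/2}$ and $\log_3(1-m^2/L)$ have continuous limits, and the first is bounded. The pairs $(m\sqrt2,m\sqrt3)$ are equidistributed modulo $1$, uniformly under translations~\cite{KN}. Splitting the range of $m/\sqrt L$ into short intervals therefore gives
\[
 \sum_{m\text{ prescribed}}n_m\sim\alpha WT,\qquad\sum_{\text{other }m}n_m\sim(1-\alpha)T .
\]
Thus $N_L\sim2\alpha WT$. Before any cancellation, the numerator and the denominator of $r$ have degree at most
\[
 \sum_mn_m+O(L^{3/2})\sim(\alpha W+1-\alpha)T .
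\]
This is less than $N_L$ for large $L$, because $\alpha W>1-\alpha$. By Lemma~\ref{lem:spaces}(i), $r\in\mathcal A_{N_L}$.

Since $N_{L+1}/N_L\to1$, the efficiency is at least $\lim L^2/(\pi^2N_L)=2Y/(\pi\alpha W)$. This tends to $(1+1/W)\,\vartheta/\pi$ as $Y\to\vartheta/2$ and $\alpha\to1/(1+W)$.
\end{proof}

Table~\ref{tab} collects our answers to Problem~\ref{problem}.

\begin{table}[ht]
\centering
\caption{Supremum of the efficiency over classes of configurations.}
\label{tab}
\begin{tabular}{lll}
\hline
Poles & Directions & Supremum of $c$\\
\hline
in $(0,1]$ & interpolatory or arbitrary & $2$\\
finite, on the ray $\arg z=\vartheta\in[0,\pi]$ & interpolatory & $2-\vartheta/\pi$\\
$|\arg\zeta_j|=\vartheta\le\vartheta_0$ & arbitrary & $2-\vartheta/\pi$\\
$|\arg\zeta_j|\ge\vartheta$, with $\vartheta\le\vartheta_0$ & arbitrary & $2-\vartheta/\pi+O(\vartheta^{4/3})$\\
on the negative axis & arbitrary & in $[1+\frac12\log3,\,2)$\\
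arbitrary & coordinate & in $[1+\frac12\log3,\,2)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conclusion}
For poles on a ray close to the positive axis, we have determined the best rate at which the nested spaces of~\cite{Vermeiren} approximate $\sqrt z$, and no directions improve on those of AAA. Stahl's exponent is attainable in nested form, but only if the poles concentrate, in angle, on the positive axis. Close to the branch cut, prescribed poles and zeros are better than interpolation.

Three questions remain. First, we have not computed $\vartheta_0$; by Theorem~\ref{thm:pz} it cannot exceed $0.785\pi$. Second, the exact values in the last two rows of Table~\ref{tab} are not determined here, and we do not claim that $1+\frac12\log3$ is optimal. Third, Theorems~\ref{thm:interp} and~\ref{thm:pz} show that good approximants exist in the spaces. We have not shown that the linearized least-squares problem of~\cite{Vermeiren} finds them, and it would be useful to know nodes and a normalization for which it does.

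\end{document}
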